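# Tree-by-Tree Optimal Regret in the Locally Private Extensive-Form Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the locally private extensive-form bandit problem, a server hands a strategy to a new user on each of $T$ trials and learns only from $\epsilon$-locally differentially private reports. Pasteris, Savani and Turocy obtained regret $\tilde O(\sqrt{A\ln(S)T}/\epsilon)$ against an oblivious adversary, where $A$ and $S$ count the learner's actions and reduced strategies. With the same time and space complexity, we obtain regret at most $100\kappa\sqrt T/\epsilon$, where $\kappa$ is computed from the game tree by alternating $\ell_2$ and $\ell_1$ norms. The number $\kappa$ never exceeds $\sqrt{A\log_2S}$ and can be smaller by a factor of order $A^{1/4}$. Our bound also holds against adaptive adversaries, for which it is optimal up to an absolute constant on every tree of infosets and actions. For oblivious adversaries it is optimal up to polylogarithmic factors on every such tree of bounded height.

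## 1 Introduction

A server wants to learn to play a perfect-recall extensive-form game through a sequence of $T$ users. Each user receives a reduced strategy, plays it once against an unknown *environment* (the opponents and chance), and reports back. The report must be $\epsilon$-locally differentially private: changing the environment may change its probabilities by a factor of at most $e^\epsilon$. The server aims for small regret with respect to the best fixed strategy.

Pasteris, Savani and Turocy [1] introduced this problem. For environments fixed in advance, their algorithm DP-EFB has regret at most
$$1+2\sqrt{\left(\frac{6\ln T}{\epsilon}+\frac{9(e-2)}{\epsilon^2}\right)A\ln(S)\,T}. \tag{1}$$
Its time per trial is within a logarithmic factor of the time needed to write down a reduced strategy.

We show that $\sqrt{A\ln S}$ should be replaced by a different quantity. Give the value $1$ to each action after which the learner never moves again. Give every other action the sum of the values of the information sets (*infosets*) that can directly follow it. Give each infoset the Euclidean norm of the values of its actions. Let $\kappa$ be the value of the root. Our algorithm, DP-Cascade, has regret at most
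$$100\,\kappa\sqrt T/\epsilon$$
and is as efficient as DP-EFB. Up to a constant, this bound is never larger than (1), and it is polynomially smaller on some trees of height two.

We also prove that the minimax regret against adaptive adversaries is $\Theta(\min\{T,\kappa\sqrt T/\epsilon\})$, with constants independent of the tree. Against oblivious adversaries we prove the same rate up to a polylogarithmic factor whose exponent depends on the height. We do not determine the oblivious rate for trees of unbounded height.

### 1.1 Related Work

To our knowledge, (1) is the best previous bound for general trees. The case of one infoset was treated in [3]. For $n$ contexts, $K$ arms and $\epsilon\le1$, Richard [2] proved a lower bound of order $\min\{T,n\sqrt{KT}/\epsilon\}$ and an upper bound larger by a factor $\sqrt{\ln K}$. So on contextual trees only logarithmic factors can be removed from (1). Our theorem closes Richard's gap for $\epsilon<1$, since his problem is a tree with $\kappa=\sqrt{n^2K+1}$ once the root is given a dummy action of loss $1$. The non-private problem is studied in [4, 5, 6, 7].

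DP-Cascade uses several known ideas. It runs Exp3 [8] locally, in the manner of counterfactual regret minimisation [9], with rates balanced over the tree as in [5, 6]. Bonuses that cancel the regret of lower-level learners appear in [10, 11]. The reports are a form of randomised response [14], close to the unary encoding in [2]. The number $\kappa$ is a sum of square roots of sampling probabilities, as in analyses of Tsallis entropy [12, 13].

The lower bounds use Assouad's method and the information contraction of [16]. An adversary that tracks a posterior is used for a different bandit problem in [19]. Our oblivious bound uses moment matching [17], which Issartel [18] has applied under local privacy.

### 1.2 Notation

We write $[T]=\{1,\dots,T\}$, and $\llbracket P\rrbracket$ for the indicator of $P$. In a rooted tree, $\mathcal C(u)$ is the set of children of $u$ and $p(u)$ is its parent. Every node counts as lying *below* itself.

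## 2 The Game

We use the one-sided model of [1]. The nodes of a finite tree are infosets $\mathcal N$, actions $\mathcal A$, and leaves. The root $r$ is an infoset. The children of an infoset are two or more actions, and the children of an action are infosets or leaves. A function $\lambda$ gives each leaf a loss in $[0,1]$. Let $A=|\mathcal A|$. The *height* is the largest number of infosets on a path from the root. An *environment* $\mu$ selects one child of each action.

### 2.1 Reduced Strategies

A *reduced strategy* $\sigma$ selects an action at the root, and at every infoset that is a child of a selected action. Let $\mathcal N(\sigma)$ be the set of these infosets. Let $\mathcal S$ be the set of reduced strategies and $S=|\mathcal S|$. Following $\sigma$ and $\mu$ from the root leads to a leaf, whose loss is $\Lambda(\sigma,\mu)$.

An action is *final* if all its children are leaves. Let $\mathcal Z$ be the set of final actions and $\mathcal Z(\sigma)$ the set of those selected by $\sigma$.

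### 2.2 The Complexity of a Tree

For final actions $z$, other actions $a$, and infosets $v$, define
$$\kappa(z)=1,\qquad \kappa(a)=\sum_{v\in\mathcal C(a)\cap\mathcal N}\kappa(v),\qquad \kappa(v)=\Big(\sum_{a\in\mathcal C(v)}\kappa(a)^2\Big)^{1/2}.$$
Put $\kappa=\kappa(r)$.

## 3 The Problem and Result

The server knows the tree, $T$ and $\epsilon\in(0,1)$, but need not know $\lambda$. Trial $t\in[T]$ has three steps.

1. The adversary picks an environment $\mu_t$. Simultaneously, the server draws $\sigma_t\in\mathcal S$ and gives it to a new user.
2. The user plays, and sees its own actions and the loss $\ell_t=\Lambda(\sigma_t,\mu_t)$.
3. The user returns a random report $d_t$.

Privacy requires that, for all $\sigma,\mu,\mu'$ and all measurable $\mathcal X$,
$$\mathbb P[d_t\in\mathcal X\mid\sigma_t=\sigma,\mu_t=\mu]\le e^\epsilon\,\mathbb P[d_t\in\mathcal X\mid\sigma_t=\sigma,\mu_t=\mu'].$$
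An *oblivious* adversary fixes all environments in advance. An *adaptive* one may use the history of earlier trials. The regret is
$$R=\max_{\sigma\in\mathcal S}\ \mathbb E\sum_{t\in[T]}\big(\ell_t-\Lambda(\sigma,\mu_t)\big).$$
For oblivious adversaries this is the regret of [1]. For adaptive ones it is often called pseudo-regret.

**Theorem 1.** *DP-Cascade is $\epsilon$-locally differentially private. Against every oblivious or adaptive adversary,*
$$R\le100\,\kappa\sqrt T/\epsilon,\qquad\text{and}\qquad\kappa\le\sqrt{A\log_2S}.$$
*Each trial takes time $O\big(\max_{\sigma\in\mathcal S}\sum_{v\in\mathcal N(\sigma)}\ln|\mathcal C(v)|\big)$. The initialisation time and the space are $O(A)$.*

As in [1], operations on real numbers have unit cost.

**Theorem 2.** *Take any tree in which each final action has at least two leaves, and let $\lambda$ take the values $0$ and $1$ on two leaves of each final action. For every $T$, $\epsilon$ and every private algorithm:*

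*(a) Some adaptive adversary, which looks only at the past strategies, forces*
$$R\ge\tfrac1{100}\min\{T,\kappa\sqrt T/\epsilon\}.$$

*(b) If the height is at most $H$, some oblivious adversary forces*
$$R\ge(\ln4A)^{-c_H}\min\{T,\kappa\sqrt T/\epsilon\},$$
*where $c_H$ depends only on $H$.*

*Both parts hold even if the server chooses each user's private randomiser as a function of the past.*

Two examples show the gain over (1).

- Let the root have two actions. One leads to $n$ infosets with two final actions each, and the other to one infoset with $n^2$ final actions. Then $\kappa=\sqrt3\,n=\Theta(A^{1/2})$, whereas $\sqrt{A\ln S}=\Theta(A^{3/4})$.
- On each of $h$ levels, let the actions of every infoset lead to $n_1,\dots,n_K\ge1$ infosets respectively. End with infosets that have two final actions. Then $\kappa^2=2(\sum_in_i^2)^h$, whereas $A\log_2S\ge2(\max_in_i\cdot\sum_in_i)^h$. The ratio is exponential in $h$ unless all the $n_i$ are equal.

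The theorems are proved in Appendices A and B.

## 4 The Algorithm

Informally, the server rebuilds the tree so that every decision is binary, and runs a two-armed Exp3 learner at each decision. The user returns one random sign for each final action of its strategy, and only the sign of the action it reached is biased. Each learner adds up the signs below the option it sampled and subtracts a bonus. Options that are very unlikely to be sampled receive no estimate.

**Merging.** Discard the leaves. Whenever an action has exactly one infoset child, replace that action by the actions of the child. Call the result the *merged tree*. Each of its non-final actions has at least two infoset children. Merging preserves $\kappa$, the reduced strategies and the sets $\mathcal Z(\sigma)$.

**Making decisions binary.** Consider a merged infoset with $K$ actions. For such an action $a$, let $\operatorname{key}(a)=\sum_v\lceil\log_2|\mathcal C(v)|\rceil$. The sum is over the original infosets on the path from the top of the merged infoset to $a$. Rank the actions $1,\dots,K$ by increasing key, and let $J=\lfloor\log_2K\rfloor$.

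For $0\le j\le J$, *block* $j$ consists of the ranks in $[2^j,2^{j+1})$. Turn each block into a binary tree by halving it repeatedly, as evenly as possible. Join the blocks by *spine* nodes $0,\dots,J-1$. Spine node $j$ has as children block $j$ and spine node $j+1$, with block $J$ standing in for spine node $J$. This tree, which is the shape of Elias's code [15], replaces the infoset.

Call the whole resulting tree $\mathcal B$. It has binary *choice nodes*, *branch nodes* (the non-final merged actions), and final actions. A child of a choice node is an *option*. A reduced strategy $\sigma$ amounts to selecting one option at each choice node it can reach. Let $\mathcal B(\sigma)$ be the set of nodes it can reach. Below, $\mathcal C$ and $p$ refer to $\mathcal B$ unless stated otherwise. Extend $\kappa(\cdot)$ to choice nodes by the Euclidean rule.

**Parameters.** Set
$$\tau=\tanh(\epsilon/2),\qquad c=2/\tau^2,\qquad\eta_0=\tau/(2\sqrt T).$$
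Define weights from the top down:

- $w(r)=\kappa$;
- $w(a)=w(p(a))$ for an option $a$;
- $w(v)=w(a)\kappa(v)/\kappa(a)$ for a child $v$ of a branch node $a$.

The rate of a node $u$ is
$$\eta(u)=\eta_0\,\kappa(u)^{1/6}/w(u).$$
Define $s$ and $\gamma$ from the bottom up:

- $s(z)=\eta(z)$ for a final action $z$;
- $s(a)=\sum_{v\in\mathcal C(a)}s(v)$ for a branch node $a$;
- $s(v)=\sum_{a\in\mathcal C(v)}\gamma(a)$ for a choice node $v$, where $\gamma(a)=s(a)+\kappa(a)\big(\eta(v)-\eta(a)\big)$.

The server stores a probability $\pi_t(a)$ for each option, starting from $\pi_1(a)=\kappa(a)^2/\kappa(p(a))^2$.

**Sampling.** On trial $t$, the server draws $\sigma_t$ from the top down, using $\pi_t$ independently at each choice node reached. Let $x_t(u)$ be the product of $\pi_t(a)$ over the options $a$ on the path from $r$ to $u$ inclusive. This is the probability that $u\in\mathcal B(\sigma_t)$. Call $u$ *active* if $x_t(a)\ge c\gamma(a)$ for every option $a$ on that path.

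**Reporting.** The user first finds a final action $z_t\in\mathcal Z(\sigma_t)$. If its last action was final, that action is $z_t$. Otherwise it continues the play in simulation until it reaches a final action, following $\sigma_t$ and moving to the first infoset child of each action.

It then reports independent signs $d_t(z)\in\{-1,1\}$ for $z\in\mathcal Z(\sigma_t)$, with means
$$\mathbb E\,d_t(z)=\tau\ell_t\llbracket z=z_t\rrbracket.$$

**Updating.** For $u\in\mathcal B(\sigma_t)$, let $N_t(u)$ be the number of members of $\mathcal Z(\sigma_t)$ below $u$. Let $D_t(u)$ be the sum of $d_t(z)/\tau$ over those that are active. For each active option $a\in\mathcal B(\sigma_t)$, set
$$\hat f_t(a)=\frac1{x_t(a)}\left(D_t(a)-\frac{c\,\big(s(a)-\eta(a)N_t(a)\big)}{x_t(a)}\right).$$
For all other options, $\hat f_t(a)=0$. At each choice node $v$, set
$$\pi_{t+1}(a)\propto\pi_t(a)\exp\big(-\eta(v)\hat f_t(a)\big),\qquad a\in\mathcal C(v).$$
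Only the choice nodes in $\mathcal B(\sigma_t)$ need to be touched.

## 5 Proof Sketch

The learner at a choice node $v$ pays a variance cost proportional to $1/x_t(v)$. The bonus of an option covers these costs for its whole subtree. They therefore cancel up the tree, and only the root bonus remains. This gives
$$R\le12\kappa/\eta_0+2cT\,s(r).$$
With rates $\eta_0/w(u)$, the first term would carry a factor $\ln\kappa$, one unit for each doubling of $\kappa(\cdot)$ along a path. The factor $\kappa(u)^{1/6}$ makes these contributions geometric. It also enlarges $s(r)$, but the shape of $\mathcal B$ keeps $s(r)\le10\eta_0\kappa$.

For Theorem 2(a), we pair up sibling final actions and hide a random sign in each pair. The adversary biases each pair by its sign minus the posterior mean of that sign given the past strategies. Any knowledge the server acts on is thus removed from later losses. Privacy keeps most posterior means small, so a comparator that knows the signs retains its advantage.

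For Theorem 2(b), we plant a good subtree among bad ones. Moment matching at each level makes the two kinds indistinguishable until a subtree has been visited many times.

## Appendix A: Analysis

**Lemma 1.** *DP-Cascade is $\epsilon$-locally differentially private.*

*Proof.* Given $\sigma_t$, a sign vector $d$ has probability $2^{-|\mathcal Z(\sigma_t)|}(1+\tau\ell_td(z_t))$. Changing the environment changes this by a factor of at most $(1+\tau)/(1-\tau)=e^\epsilon$. ∎

**Lemma 2.** *The time and space bounds of Theorem 1 hold.*

*Proof.* Within a merged infoset, uniformly random play reaches $a$ with probability at least $2^{-\operatorname{key}(a)}$. Hence $\sum_a2^{-\operatorname{key}(a)}\le1$, and the action $a$ of rank $i$ satisfies $i\le2^{\operatorname{key}(a)}$. Its depth in the replacing binary tree is at most $2\lfloor\log_2i\rfloor+1\le3\operatorname{key}(a)$.

The keys of the merged actions of $\sigma$ sum to $\sum_{v\in\mathcal N(\sigma)}\lceil\log_2|\mathcal C(v)|\rceil$, with children counted in the original tree. So $|\mathcal B(\sigma)|$ is at most of this order. A trial needs a constant number of passes over $\mathcal B(\sigma_t)$ and $\mathcal N(\sigma_t)$.

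The tree $\mathcal B$ has $O(A)$ nodes. The keys are integers of size at most $A$, so a single counting sort produces all the ranks. The rest of the initialisation is a constant number of traversals. ∎

**Lemma 3.**

*(a) For every node $u$,*
$$x_1(u)=\frac{\kappa(u)^2}{w(u)^2},\qquad\sum_{z\in\mathcal Z\text{ below }u}\frac1{w(z)}=\frac{\kappa(u)^2}{w(u)}.$$
*In particular $\sum_{z\in\mathcal Z}1/w(z)=\kappa$. For every $\sigma$, we have $\sum_{z\in\mathcal Z(\sigma)}w(z)=\kappa$, and at most $\kappa(u)$ members of $\mathcal Z(\sigma)$ lie below $u$.*

*(b) The sum of $\kappa(a)/w(a)$ over the branch nodes is at most $\kappa$.*

*(c) An option $a$ has $\eta(a)\le\eta(p(a))$. A branch node $a$ has $\eta(a)\le\eta(v)$ for each child $v$, and $1/\eta(a)\le\sum_{v\in\mathcal C(a)}1/\eta(v)$.*

*(d) Every node has $s(u)\ge\kappa(u)\eta(u)$. Every option has $\gamma(a)\ge\max\{s(a),\kappa(a)\eta(p(a))\}$.*

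*Proof.* (a) The first identity follows by induction down the tree. The second follows by induction up the tree, because $\kappa(u)^2/w(u)$ is the sum of its values at the children of $u$, for both kinds of internal node. The claims about $\sigma$ hold because $w$ and $\kappa(\cdot)$ are additive at branch nodes, while passing to an option preserves $w$ and decreases $\kappa(\cdot)$.

(b) Call the sum $G$. Over all merged actions, the same summand totals $\kappa+G$. If $v$ is a merged infoset whose parent is $a$, its actions $b$ satisfy
$$\sum_b\frac{\kappa(b)}{w(b)}\ge\frac{\kappa(v)}{w(v)}=\frac{\kappa(a)}{w(a)}.$$
Each branch node has at least two children, so $\kappa+G\ge2G$.

(c) The claim about options is immediate. At a branch node, $\eta(a)/\eta(v)=(\kappa(v)/\kappa(a))^{5/6}$. Each of these ratios is at most $1$, and their sum is at least $1$.

(d) Use induction up the tree. Final actions give equality, and branch nodes follow from (c). At a choice node $v$, the hypothesis gives $\gamma(a)\ge\kappa(a)\eta(v)$ for both options, and $\sum_a\kappa(a)\ge\kappa(v)$. Finally, $\gamma(a)\ge s(a)$ by (c). ∎

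**Lemma 4.** $\kappa\le\sqrt{A\log_2S}$.

*Proof.* By Lemma 3(a) and Cauchy–Schwarz,
$$\kappa=\sum_z\sqrt{x_1(z)}\le\Big(A\sum_zx_1(z)\Big)^{1/2}\le\Big(A\max_\sigma|\mathcal Z(\sigma)|\Big)^{1/2}.$$
In the original tree, the parents of the members of $\mathcal Z(\sigma)$ are pairwise incomparable infosets. At each we may independently keep or change the action, so $S\ge2^{|\mathcal Z(\sigma)|}$. ∎

**Lemma 5.** $s(r)\le10\eta_0\kappa$.

*Proof.* Unrolling the definition and using Lemma 3(a),
$$\frac{s(r)}{\eta_0}=\kappa+\sum_{v\text{ choice}}\frac{I(v)}{w(v)},\qquad I(v)=\sum_{a\in\mathcal C(v)}\kappa(a)\big(\kappa(v)^{1/6}-\kappa(a)^{1/6}\big).$$
Name the options of $v$ so that $\kappa(b)\le\kappa(a)$, and call $b$ *light*. Then $\kappa(v)-\kappa(a)\le\kappa(b)^2/(2\kappa(a))\le\kappa(b)/2$. By concavity of the sixth root, $a$ contributes at most $\kappa(a)^{1/6}\kappa(b)/12$ to $I(v)$. Young's inequality now gives
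$$I(v)\le\tfrac{13}{12}\kappa(b)\kappa(v)^{1/6}\le\tfrac{13}{18}\kappa(b)^{3/2}+\tfrac{13}{36}\kappa(v)^{1/2}.$$
We sum the two terms separately.

Moving upwards, $\kappa(\cdot)$ never decreases, and it grows by a factor of at least $\sqrt2$ on leaving a light option. By Lemma 3(a),
$$\sum_{b\text{ light}}\frac{\kappa(b)^{3/2}}{w(b)}=\sum_z\frac1{w(z)}\sum_{\substack{b\text{ light}\\z\text{ below }b}}\kappa(b)^{-1/2}\le\kappa\sum_{i\ge0}2^{-i/4}\le6.3\kappa.$$

For the second term, fix a merged infoset. Its choice nodes and its actions all have the same weight. If the choice node $v$ has $n_v$ of these actions below it, then, summing over those actions,
$$\kappa(v)^{1/2}\le\Big(\sum_a\kappa(a)\Big)^{1/2}\le n_v^{-1/2}\sum_a\kappa(a).$$
Fix one action $a$. The $i$-th choice node above it in its block has $n_v\ge2^{i-1}+1$. Each of the $J$ spine nodes has $n_v\ge2^{J-1}$. So the total coefficient of $\kappa(a)$ is at most
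$$\sum_{i\ge0}2^{-i/2}+J2^{-(J-1)/2}\le3.5+1.5=5.$$
By Lemma 3(a,b), $\sum_v\kappa(v)^{1/2}/w(v)\le5\cdot2\kappa$.

Altogether, $s(r)/(\eta_0\kappa)\le1+\frac{13}{18}\cdot6.3+\frac{13}{36}\cdot10<10$. ∎

Let $\mathbb E_t$ denote expectation given the earlier trials and $\mu_t$. All strategies containing a final action $z$ agree on the path to $z$. Hence there is a number $\theta_t(z)\in[0,1]$, determined by $\mu_t$, that equals $\ell_t\llbracket z=z_t\rrbracket$ whichever such strategy is played. For every $\sigma$,
$$\Lambda(\sigma,\mu_t)=\sum_{z\in\mathcal Z(\sigma)}\theta_t(z).$$
For each node $u$, define
$$M_t(u)=\mathbb E_t[N_t(u)\mid u\in\mathcal B(\sigma_t)],\qquad\bar\ell_t(u)=\mathbb E_t[D_t(u)\mid u\in\mathcal B(\sigma_t)],$$
$$\beta_t(u)=\llbracket u\text{ active}\rrbracket\frac{c\,(s(u)-\eta(u)M_t(u))}{x_t(u)},\qquad f_t(u)=\bar\ell_t(u)-\beta_t(u).$$
Both $M_t$ and $\bar\ell_t$ add at branch nodes and are $\pi_t$-averages at choice nodes. By Lemma 3, $M_t(u)\le\kappa(u)$ and $\beta_t(u)\ge0$. Inactive nodes have $f_t=0$. A final action has $f_t(z)=\llbracket z\text{ active}\rrbracket\theta_t(z)$.

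**Lemma 6.** *Every option $a$ satisfies*
$$\mathbb E_t\hat f_t(a)=f_t(a),\qquad\mathbb E_t\hat f_t(a)^2\le\frac{cM_t(a)}{x_t(a)},\qquad\eta(p(a))|\hat f_t(a)|\le1.$$

*Proof.* The first claim follows from the definitions. For the others, suppose that $a$ is active and lies in $\mathcal B(\sigma_t)$, since otherwise $\hat f_t(a)=0$. Then $1\le N_t(a)\le\kappa(a)$. By Lemma 3(d), the quantity subtracted from $D_t(a)$ lies in $[0,1]$.

Given $\sigma_t$, the variable $D_t(a)$ has mean in $[0,1]$ and variance at most $N_t(a)/\tau^2$. So $x_t(a)\hat f_t(a)$ has second moment at most $N_t(a)/\tau^2+1\le cN_t(a)$. Averaging over $\sigma_t$ gives the second claim.

For the third, $|x_t(a)\hat f_t(a)|\le2\kappa(a)/\tau$, while $x_t(a)\ge c\gamma(a)\ge c\kappa(a)\eta(p(a))$. ∎

**Lemma 7.** *A branch node $a$ satisfies $f_t(a)\le\sum_{v\in\mathcal C(a)}f_t(v)$. A choice node $v$ satisfies*
$$f_t(v)\le\sum_{a\in\mathcal C(v)}\pi_t(a)\Big(f_t(a)-\eta(v)(1-\pi_t(a))\,\mathbb E_t\hat f_t(a)^2\Big).$$

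*Proof.* A branch node shares its value of $x_t$ and its activity with its children. Since $s$ and $M_t$ are additive, Lemma 3(c) gives $\beta_t(a)\ge\sum_v\beta_t(v)$. This is the first claim.

If $v$ is inactive, both sides of the second claim vanish. If $v$ is active, Lemma 6 and $x_t(a)=\pi_t(a)x_t(v)$ give
$$\begin{aligned}
&\sum_a\pi_t(a)\Big(\beta_t(a)+\eta(v)(1-\pi_t(a))\mathbb E_t\hat f_t(a)^2\Big)\\
&\quad\le\frac c{x_t(v)}\sum_a\Big(s(a)-\eta(a)M_t(a)+\eta(v)(1-\pi_t(a))M_t(a)\Big)\\
&\quad=\frac c{x_t(v)}\Big(\sum_a\big[s(a)+(\eta(v)-\eta(a))M_t(a)\big]-\eta(v)M_t(v)\Big)\le\beta_t(v).
\end{aligned}$$
The last step uses $M_t(a)\le\kappa(a)$ and $\eta(a)\le\eta(v)$. Subtract this inequality from $\sum_a\pi_t(a)\bar\ell_t(a)=\bar\ell_t(v)$. ∎

**Lemma 8.** *For every $\sigma\in\mathcal S$,*
$$\mathbb E\sum_tf_t(r)\le\mathbb E\sum_t\Lambda(\sigma,\mu_t)+12\kappa/\eta_0.$$

*Proof.* Fix a choice node $v$ and a trial. Let $X$ take the value $\eta(v)\hat f_t(b)$ with probability $\pi_t(b)$, for $b\in\mathcal C(v)$. At most one of the two values is nonzero, so Lemma 6 shows that $X$ is within $1$ of its mean. Apply $e^y\le1+y+y^2$, valid for $|y|\le1$, to the centred variable. This gives
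$$\ln\sum_b\pi_t(b)e^{-\eta(v)\hat f_t(b)}\le-\eta(v)\sum_b\pi_t(b)\hat f_t(b)+\eta(v)^2\sum_b\pi_t(b)(1-\pi_t(b))\hat f_t(b)^2.$$
By Lemmas 6 and 7, each option $a$ of $v$ therefore satisfies
$$\mathbb E_t\ln\frac{\pi_{t+1}(a)}{\pi_t(a)}\ge\eta(v)\big(f_t(v)-f_t(a)\big).$$
Sum over $t$, and use $\pi_{T+1}(a)\le1$ and
$$\ln\frac1{\pi_1(a)}=12\ln\frac{\eta(v)}{\eta(a)}\le12\Big(\frac{\eta(v)}{\eta(a)}-1\Big).$$
Writing $\Phi(u)=\mathbb E\sum_tf_t(u)+12/\eta(u)$, we obtain $\Phi(v)\le\Phi(a)$.

At a branch node $a$, Lemmas 7 and 3(c) give $\Phi(a)\le\sum_{v\in\mathcal C(a)}\Phi(v)$. Descending through $\mathcal B(\sigma)$ yields $\Phi(r)\le\sum_{z\in\mathcal Z(\sigma)}\Phi(z)$. Finally, $f_t(z)\le\theta_t(z)$ and $\sum_{z\in\mathcal Z(\sigma)}1/\eta(z)=\kappa/\eta_0$. ∎

**Lemma 9.** $\mathbb E_t\ell_t\le f_t(r)+2c\,s(r)$.

*Proof.* We have $\beta_t(r)\le cs(r)$ and $\mathbb E_t\ell_t-\bar\ell_t(r)=\mathbb E_t[\ell_t\llbracket z_t\text{ inactive}\rrbracket]$.

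Let $\mathcal I$ be the set of inactive nodes with an active parent. These are pairwise incomparable options with $x_t(a)<c\gamma(a)$. If $z_t$ is inactive, then $\mathcal B(\sigma_t)$ meets $\mathcal I$, which has probability at most $c\sum_{a\in\mathcal I}\gamma(a)$.

By induction up the tree, the members of $\mathcal I$ strictly below $u$ have total $\gamma$ at most $s(u)$. Indeed, $s$ is additive at branch nodes, and at a choice node each option $a$ contributes either $\gamma(a)$ or at most $s(a)\le\gamma(a)$. So the probability is at most $cs(r)$. ∎

Lemmas 5, 8 and 9 give
$$R\le\frac{12\kappa}{\eta_0}+\frac{40\eta_0\kappa T}{\tau^2}=\frac{44\kappa\sqrt T}\tau.$$
By concavity, $\tau\ge\epsilon\tanh(1/2)\ge0.46\epsilon$. Together with Lemmas 1, 2 and 4, this proves Theorem 1.

## Appendix B: Lower Bounds

Fix a private algorithm. We let the user see the leaf it reaches, so its randomiser maps leaves to reports. The *transcript* consists of the server's random seed and all strategies, randomisers and reports.

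We work in the merged tree. Our environments always move from a non-final action to an infoset, and from a final action to one of its two designated leaves. The *gain* of a strategy is $1/2$ minus its expected loss.

The first lemma is a version of the contraction inequality of [16].

**Lemma 10.** *Suppose two laws on leaves are at total variation distance $\delta$. After a private randomiser, their likelihood ratio is within $\sqrt3\epsilon\delta$ of $1$, and their KL divergence is at most $3\epsilon^2\delta^2$.*

*Proof.* Let $\varphi_{\min}$ be the pointwise minimum of the output densities of the finitely many possible leaves. All these densities lie between $\varphi_{\min}$ and $e^\epsilon\varphi_{\min}$. So the two mixtures are at least $\varphi_{\min}$ and differ by at most $(e^\epsilon-1)\delta\varphi_{\min}$. Now use $e^\epsilon-1\le\sqrt3\epsilon$ and $\mathrm{KL}\le\chi^2$. ∎

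At each merged infoset, form as many disjoint pairs of final actions as possible. Call the pairs $(z_j^+,z_j^-)$, and let $w_j$ be the common weight of the two members.

**Lemma 11.** $\sum_j2/w_j\ge0.43\kappa$.

*Proof.* Give $z$ mass $1/w(z)$, so that the total mass is $\kappa$. If $z$ is the only final action of its infoset, it has a non-final sibling $a$, with $w(a)=w(z)$ and $\kappa(a)\ge2\sqrt2$. By Lemma 3(b), such actions $z$ have total mass at most $\kappa/(2\sqrt2)$. At least two thirds of the remaining mass is paired, and $\frac23(1-\frac1{2\sqrt2})>0.43$. ∎

### B.1 Adaptive Adversaries

Let $\Delta=\frac1{25}\min\{1,\kappa/(\epsilon\sqrt T)\}$ and $q_j=w_j/\kappa$. Draw independent uniform signs $g_j$, and define
$$\bar g_{t,j}=\mathbb E[g_j\mid\sigma_1,\dots,\sigma_{t-1}].$$
On trial $t$, the environment makes the following choices independently.

- A non-final action $a$ moves to its infoset child $v$ with probability $\kappa(v)/\kappa(a)$.
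- The action $z_j^\pm$ gives loss $1$ with probability $\frac12\mp\Delta(g_j-\bar g_{t,j})$.
- An unpaired final action gives loss $1$ with probability $\frac12$.

The definition is recursive in $t$. It makes $\bar g_{t,j}$ a fixed function of the past strategies, which we set to $0$ on sequences of probability zero. Each fixed $g$ thus defines an adversary of the required kind.

Let $\chi_j(\sigma)=\pm1$ if $z_j^\pm\in\mathcal Z(\sigma)$, and $\chi_j(\sigma)=0$ otherwise. A strategy reaches each of its final actions $z$ with probability $w(z)/\kappa$. Its gain on trial $t$ is therefore
$$\Delta\sum_jq_j\chi_j(\sigma)(g_j-\bar g_{t,j}). \tag{2}$$
Put $n_j=\mathbb E\sum_t\chi_j(\sigma_t)^2$. By Lemma 3(a), $\sum_jq_jn_j\le T$.

**Lemma 12.** *For all $t\le T+1$, $\ \mathbb E\bar g_{t,j}^2\le12\epsilon^2\Delta^2q_j^2n_j$.*

*Proof.* Let $P_g$ be the law of the transcript $\Omega$ given $g$, and let $g'$ be $g$ with sign $j$ flipped. Pinsker's inequality with data processing, the independence of the signs, and the convexity of KL give, in turn,
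$$\mathbb E\bar g_{t,j}^2\le2I(g_j;\Omega)\le2I(g_j;\Omega\mid g_{-j})\le\mathbb E\,\mathrm{KL}(P_g\|P_{g'}).$$
Here $I$ is mutual information. On a common history, the adversaries for $g$ and $g'$ use the same posterior means. Their leaf laws on trial $t$ are thus at distance $2\Delta q_j|\chi_j(\sigma_t)|$. Apply Lemma 10 and the chain rule. ∎

*Proof of Theorem 2(a).* We first bound the learner's gain. Conditioning on $\sigma_1,\dots,\sigma_t$ replaces $g_j$ by $\bar g_{t+1,j}$ in (2). The process $\bar g_{t,j}$ is a martingale starting at $0$. By Cauchy–Schwarz and Lemma 12, the learner's total expected gain is
$$\begin{aligned}
\Delta\sum_jq_j\,\mathbb E\sum_t\chi_j(\sigma_t)(\bar g_{t+1,j}-\bar g_{t,j})
&\le\Delta\sum_jq_j\sqrt{n_j\,\mathbb E\bar g_{T+1,j}^2}\\
&\le\sqrt{12}\,\epsilon\Delta^2\sum_jq_j^2n_j\le\sqrt{12}\,\Delta^2T.
\end{aligned}$$

For the comparator, draw a strategy from $\pi_1$, independently of everything else. Whenever it contains a member of pair $j$, replace that member by the one with sign $g_j$. Call the result $\sigma^*$. By Lemma 3(a), $\mathbb E[\chi_j(\sigma^*)\mid g]=2g_j/w_j^2$. Also $\mathbb E[g_j(g_j-\bar g_{t,j})]=1-\mathbb E\bar g_{t,j}^2$. By Lemmas 11 and 12, the total expected gain of $\sigma^*$ is
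$$\frac\Delta\kappa\sum_t\sum_j\frac2{w_j}\big(1-\mathbb E\bar g_{t,j}^2\big)\ge\Delta T\Big(0.43-\frac{24\epsilon^2\Delta^2T}{\kappa^2}\Big).$$

The two gains differ by at least $\Delta T(0.43-24/625-\sqrt{12}/25)\ge\Delta T/4$. Given $g$, the comparator is independent of the play. Hence some fixed $g$ and some fixed comparator achieve this difference. ∎

### B.2 Oblivious Adversaries

We need a standard moment-matching construction.

**Lemma 13.** *For each integer $L\ge1$, there are laws $\nu$ on $[1,4L^3]$ and $\nu'$ on $[0,4L^3]$ with the same first $L$ moments and with $\nu'(\{0\})\ge1-1/L$.*

*Proof.* Let $\psi$ be a polynomial of degree at most $L$ with $|\psi|\le1$ on $[1,4L^3]$, and let $M=\max_{[0,4L^3]}|\psi|$. Markov's inequality for polynomials gives $|\psi'|\le2L^2M/(4L^3)$ on $[0,4L^3]$. So $M\le1+M/(2L)$, and $|\psi(0)|\le1+1/L$.

By the Hahn–Banach and Riesz theorems, evaluation at $0$ of polynomials of degree at most $L$ is represented by a signed measure $m^+-m^-$ on $[1,4L^3]$ of norm at most $1+1/L$. Normalise $m^+$ to get $\nu$, and $\delta_0+m^-$ to get $\nu'$. ∎

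Below, "polylog" means at most a power of $\ln4A$ whose exponent depends only on $H$. Let $L_1=\lceil C\ln A\rceil$, with $C$ sufficiently large in terms of $H$. Let $L_{i+1}=L_i^5$ and $Q=L_{H+1}$.

**A regular subtree.** Start with the actions $z_j^+$, whose total mass $\sum_j1/w_j$ is at least $\kappa/5$. Their weights lie in $[1,A]$. Among the classes with a common depth and a common value of $\lfloor\log_2w\rfloor$, keep the heaviest, together with the subtree it spans.

Now process the depths from the bottom up. Classify the surviving nodes at the current depth by $i=\lfloor\log_2(\text{number of surviving children})\rfloor$. Keep the class with the most surviving final actions, and trim each of its nodes to $2^i$ children. Afterwards, at each depth where the common degree is less than $Q$, keep only one child of each node.

Each of these $O(H)$ steps loses a polylog factor. The surviving set $Y$ of final actions therefore satisfies $\sum_{z\in Y}1/w(z)\ge\kappa/\mathrm{polylog}$.

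Contract the levels of degree one and fuse adjacent levels of the same kind. The resulting *skeleton* alternates between choice levels (from infosets) and branch levels (from actions), all of degree at least $Q$. Let the choice degrees be $K_0,\dots,K_{k-1}$ from the top, so $k\le H$. Let $1/q$ be the product of the branch degrees. A strategy contains at most $1/q$ members of $Y$, and $|Y|=q^{-1}\prod_iK_i$. By Cauchy–Schwarz,
$$\kappa':=\frac1q\prod_i\sqrt{K_i}\ \ge\sum_{z\in Y}\sqrt{x_1(z)}\ \ge\frac\kappa{\mathrm{polylog}}. \tag{3}$$

**The environments.** Given biases $(h_z)_{z\in Y}$ and a scale $\Delta$, the environments are drawn independently across trials. A surviving non-final action moves to a uniformly random surviving child, and any other non-final action moves to a fixed infoset child. An action $z\in Y$ has mean loss $\frac12-\Delta h_z$, and every other final action has mean loss $\frac12$. The gain of $\sigma$ is then $\Delta q\sum_{z\in Y\cap\mathcal Z(\sigma)}h_z$.

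On the skeleton, let $V(z)=\max\{h_z,0\}$, and extend $V$ by maxima at choice nodes and averages at branch nodes. Any $z_j^+$ can be exchanged for $z_j^-$, so the best gain is $\Delta V(\text{root})$.

A trial *visits* a skeleton node if its strategy contains a member of $Y$ below that node. It visits at most one child of each choice node.

**The prior.** Suppose $k\ge1$. Nodes on choice level $i\ge1$ use Lemma 13 with $L=L_i$, and members of $Y$ use it with $L=L_k$. Each top-level choice node independently gives *type* $1$ to one uniformly random child and type $0$ to the others. Types then propagate downwards, using fresh randomness.

- A branch node passes its type to all its children.
- A choice node with $K$ children draws $\xi\sim\nu$ if its type is $1$, and $\xi\sim\nu'$ otherwise. Each child independently gets type $1$ with probability $L\xi/K$.
- An action $z\in Y$ draws $\xi\sim\nu'$ if its type is $1$, and $\xi\sim\nu$ otherwise. It sets $h_z=1-\xi$.

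We require $4L_k^3\Delta\le1/2$, so that all mean losses lie in $[0,1]$. Note that $0\le V\le1$.

**Lemma 14.** *At a top-level choice node, the type-$1$ child has $\mathbb EV\ge0.9$, and the maximum of $V$ over the other children has expectation at most $0.1$.*

*Proof.* For a node of a given type $b$, call $\mathbb E|V-b|$ its error. The error is at most $1/L_1$ on $Y$, and averaging at a branch node does not increase it. A choice node of type $1$ has a type-$1$ child except with probability $e^{-L}$. A choice node of type $0$ has only type-$0$ children except with probability $1/L$.

Consider a maximum over type-$0$ children. If they belong to $Y$, it is $0$. Otherwise each is an average of at least $Q$ independent variables in $[0,1]$. By Hoeffding's lemma, the expected maximum exceeds their common mean by at most $\sqrt{\ln(A)/(2Q)}\le1/L_1$.

Each choice level thus adds at most $2/L_1$ to the error, and $(2H+1)/L_1\le0.1$. ∎

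Call a node $u$ *$(n,\zeta)$-opaque* if the following holds for all fixed biases outside $u$ and all private algorithms that visit $u$ at most $n$ times: the transcript laws under the two types of $u$ are within $\zeta$ in $L^1$.

For an arbitrary algorithm, the same bound then holds for the laws restricted to the event of at most $n$ visits. To see this, halt the algorithm just before it would exceed $n$ visits.

**Lemma 15.** *Each child of a top-level choice node is $(n_*,0.1)$-opaque, where*
$$n_*=(16L_k^3\epsilon\Delta q)^{-2}\prod_{i=1}^{k-1}\frac{K_i}{8L_i^4}.$$

*Proof.* We work upwards, showing that a node with parameter $L$ is opaque with $\zeta=10\cdot2^{-L}$.

*Members of $Y$.* Let $n=(16L^3\epsilon\Delta q)^{-2}$. The law of each report is affine in $h_z$. Relative to $h_z=0$, the transcript therefore has density $\prod_{i\le n}(1+h_zU_i)$, where $U_i$ comes from the $i$-th visit and is $0$ if there is none. Under $h_z=0$ the $U_i$ are martingale differences, and $|U_i|\le\rho:=2\epsilon\Delta q$ by Lemma 10.

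Let $e_{m,i}$ be the elementary symmetric polynomial of degree $m$ in $U_1,\dots,U_i$. From $e_{m,i}=e_{m,i-1}+U_ie_{m-1,i-1}$ we get
$$\mathbb Ee_{m,i}^2\le\mathbb Ee_{m,i-1}^2+\rho^2\,\mathbb Ee_{m-1,i-1}^2.$$
Hence $\mathbb Ee_{m,i}^2\le\binom im\rho^{2m}$. The first $L$ moments of $h_z$ agree under the two types, so the $L^1$ distance is at most $2\sum_{m>L}(4L^3\rho\sqrt n)^m=2\cdot2^{-L}$.

*Branch nodes.* If the children are $(n,\zeta)$-opaque, changing their types one at a time shows that the node is $(n,A\zeta)$-opaque.

*Choice nodes.* Suppose the node has parameter $L$ and $K$ children. By induction the children are $(n,\zeta)$-opaque with $\zeta\le10A2^{-L^5}$. Put $p_0=8L^4/K\le1/2$, and take an algorithm that visits the node at most $n/p_0$ times. Let $O$ be the set of children visited more than $n$ times. It is a function of the transcript, and $|O|\le1/p_0$.

Let $\varphi_X$ be the transcript density when $X$ is the set of type-$1$ children. Removing the members of $X\setminus O$ one at a time gives
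$$\|\varphi_X-\varphi_{X\cap O}\|_1\le\sum_{X'\subseteq X}\sum_{a\in X'}\big\|(\varphi_{X'}-\varphi_{X'\setminus\{a\}})\llbracket a\notin O\rrbracket\big\|_1\le4^{|X|}\zeta.$$
Let $X$ include each child independently with probability $p\le p_0$. The average of $\varphi_X$ is then within $(1+3p)^K\zeta\le e^{24L^4}\zeta\le2^{-L-1}$, in $L^1$, of
$$F_p:=\sum_{X\subseteq O}p^{|X|}(1-p)^{|O|-|X|}\varphi_X=\sum_{m\ge0}p^m\psi_m.$$
The last equality defines the functions $\psi_m$. Pointwise,
$$\sum_mp_0^m|\psi_m|\le\Big(\frac{1+p_0}{1-p_0}\Big)^{|O|}F_{p_0}\le9F_{p_0},$$
so $\sum_mp_0^m\|\psi_m\|_1\le18$.

Under either type, $p=L\xi/K$ lies in $[0,p_0/2]$, and its first $L$ moments do not depend on the type. The two averages of $F_p$ thus differ by at most $18\cdot2^{-L-1}$. Adding the two approximation errors shows that the node is $(nK/(8L^4),10\cdot2^{-L})$-opaque.

At the children of the top choice level, the accumulated visit bound is $n_*$ and the error is at most $10A2^{-L_1}\le0.1$. ∎

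*Proof of Theorem 2(b).* Suppose first that $k\ge1$. By (3), we can choose
$$\Delta\ge\min\{1,\kappa/(\epsilon\sqrt T)\}/\mathrm{polylog}$$
such that $4L_k^3\Delta\le1/2$ and $n_*\ge10T/K_0$.

Fix a top-level choice node, and compare the prior with the one in which all its children have type $0$. In any run, at most $K_0/10$ of its children are visited more than $10T/K_0$ times. By Lemma 15, with probability at least $0.8$ the type-$1$ child is visited at most $10T/K_0\le T/10$ times. Its expected number of visits is therefore at most $0.3T$.

On the scale of $V$, Lemma 14 now shows that the learner collects at most $0.4T$ below this node in expectation, while the best strategy collects at least $0.9T$. Averaging over the top-level choice nodes gives expected regret at least $\Delta T/2$.

If $k=0$, every subset of $Y$ equals $Y\cap\mathcal Z(\sigma)$ for some $\sigma$, and $\kappa'=|Y|=1/q$. Take independent uniform signs $h_z$ and $\Delta=\frac15\min\{1,\kappa'/(\epsilon\sqrt T)\}$. By Lemma 10 and Pinsker's inequality, flipping one sign changes the transcript law by at most $1/2$ in total variation. So, for each trial and each $z$, the learner wrongly includes or omits $z$ with probability at least $1/4$. Each error costs $\Delta q$, so the expected regret is at least $\Delta T/4$, and (3) applies again.

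In both cases the environments are drawn independently of the algorithm's randomness. Some fixed sequence of environments therefore attains the bound. ∎
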